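\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\enca}{enca}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\priv}{priv}
\DeclareMathOperator{\mgu}{mgu}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Ded}{Ded}
\DeclareMathOperator{\Comp}{Comp}
\DeclareMathOperator{\Loc}{Loc}
\DeclareMathOperator{\hidden}{hidden}
\newcommand{\V}{\mathcal{V}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\Msg}{\mathsf{Msg}}
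\newcommand{\Key}{\mathsf{Key}}
\newcommand{\step}{\rightsquigarrow}

\title{Solving deducibility constraints by a closure argument.\\
Application to cycles of atomic symmetric keys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deducibility constraints describe the executions of a security protocol
with a bounded number of sessions. Comon-Lundh, Cortier and Z\u{a}linescu
proved that a few simplification rules reduce every constraint system to
solved forms without losing any solution, in polynomially many steps when
processed constraints are memorized. They concluded that detecting key
cycles is NP-complete.

We give a short, self-contained proof of both results in their model:
sorted free terms with pairing, symmetric and asymmetric encryption and
signatures, where symmetric keys are atomic in the key cycle problem. We
use no normal form for proofs. A single lemma describes what the intruder
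knows under a solution that creates no new equality between subterms. It
gives the completeness of the rules, and it gives attacks of polynomial
size for key cycles, strict key cycles and key orderings simultaneously.
\end{abstract}

\section{Introduction}

A security protocol has to withstand an intruder who reads every message
and forges new ones. Even with a bounded number of sessions there are
infinitely many executions, since forged messages can be arbitrarily
large. In the Dolev-Yao model, the existence of an attack on secrecy is
nevertheless an NP-complete problem \citep{RT03}. The usual way to handle
these executions goes back to \citet{MS01}: each interleaving of the
sessions is described by a system of \emph{deducibility constraints}.

\paragraph{The constraint system approach.}
Building on \citet{CS03}, \citet{CCZ} gave rules that turn a constraint
system into \emph{solved forms} representing all of its solutions. With
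memorization, every derivation has polynomial length (their Theorems 4.3
and 4.17). The result concerns sorted free terms built by pairing,
encryption and signature, and it applies to any property of the solutions.
We prove it for the same rules and the same memorization
(Theorem~\ref{th:rules}).

The original completeness proof normalizes the deductions of the intruder
and then lifts them, rule by rule, to terms with variables. We write down
instead a candidate for her knowledge: analyze the messages symbolically,
instantiate the result, and close it under composition. If the solution
creates no new equality between subterms, this set is also closed under
decomposition, so it contains everything she can deduce
(Lemma~\ref{lem:know}). If the solution does create an equality, a
unification rule applies. Correctness, with or without memorization, comes
from one invariant (Lemma~\ref{lem:correct}).

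\paragraph{Application to key cycles.}
Computational soundness theorems exclude messages such as $\enc(k,k)$. The
precise requirement is the absence of strict key cycles \citep{AR02}, the
absence of key cycles in a more permissive sense \citep{Laud02,Janvier06},
or compliance with an ordering of the keys \citep{BP04}. For atomic
symmetric keys and a bounded number of sessions, deciding whether an active
intruder can break any one of these requirements is NP-complete
\citep[Section~5.5]{CCZ}. This is our Theorem~\ref{th:cycles}. We observe
that all three violations are monotone for one preorder on sets of
messages. Lemma~\ref{lem:know} then shows that every attack lies below an
attack of polynomial size.

Altogether, Lemma~\ref{lem:know} and this preorder take the place of seven
inductions on proof trees \citep[Lemmas 4.8--4.10, 5.6, 5.8, 5.13 and
5.14]{CCZ}. The only outside facts we need are syntactic unification and
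the NP-hardness of 3SAT.

\paragraph{Related work.}
We keep several ideas of \citet{CCZ}: the choice of a rule according to a
given solution, the termination measure and the count of steps, the
substitution that sends a variable to a tuple of all available knowledge,
and the marking test for acyclicity, which they relate to
\citet{Janvier06}.

For ground messages, presenting knowledge as analysis followed by synthesis
is classical; see \citet{Paulson98} and the saturation method of
\citet{AC06}. Lemma~\ref{lem:know} is a version of this idea for terms with
variables. Guessing the equalities between subterms, so that the solution
becomes injective, is also a known technique. The closest use we know is
the one-to-one localization of \citet{ACRT12}, who treat negative
constraints and a larger class of deduction systems by reasoning on maximal
derivations. Small attacks originate in \citet{RT03}, and \citet{ACRT11}
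build small solutions from sets of instantiated subterms. Other treatments
rely on normal proofs \citep{TGD10,RSS23} or on a different reduction
system with a preprocessing phase \citep{HMB20}. We know of no proof of the
key cycle theorem besides the original one.

\paragraph{Outline of the paper.}
Sections~\ref{sec:messages} and~\ref{sec:systems} fix the model.
Section~\ref{sec:simplify} deals with the simplification rules and
Section~\ref{sec:cycles} with key cycles. Section~\ref{sec:concl}
concludes.

\section{Messages and intruder capabilities}\label{sec:messages}

\subsection{Syntax}

Terms are built from names and variables with the binary symbols
$\langle\,\rangle$, $\enc$, $\enca$, $\sign$ and the unary symbol $\priv$.
Each name and each variable has a declared sort, and each symbol has
declared argument and result sorts. Every term also has the sort $\Msg$.
All terms and substitutions are well sorted. We write $\V(\cdot)$ for the
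set of variables, $\St(\cdot)$ for the set of subterms, $|t|$ for the size
of $t$ as a tree, and $\sharp T$ for the cardinality of $T$. Substitutions
act on the right. Algorithms represent terms as directed acyclic graphs
(DAGs).

We use syntactic unification in the following form.
\begin{itemize}
\item[(U)] Let $S$ be finite and closed under subterms, and let $s\neq t$
be unifiable members of $S$. Then $\sigma=\mgu(s,t)$ satisfies
$\theta=\sigma\theta$ for every unifier $\theta$, the set $S\sigma$ is
closed under subterms, and
$\V(S\sigma)=\V(S)\setminus\dom(\sigma)\subsetneq\V(S)$.
\end{itemize}
Indeed, the usual algorithm composes bindings $x\mapsto r$, where $x$ and
$r$ belong to the current instance of $S$ and $x\notin\V(r)$. Such a
binding eliminates $x$ and preserves closure under subterms. When two
variables of different sorts are unified, the one of sort $\Msg$ is bound.

\subsection{Intruder capabilities}

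The \emph{composition} rules produce $f(u,v)$ from $u$ and $v$, for each
binary symbol $f$. The \emph{decomposition} rules are
\[
\frac{\pair uv}{u}\qquad \frac{\pair uv}{v}\qquad
\frac{\enc(u,v)\quad v}{u}\qquad
\frac{\enca(u,v)\quad \priv(v)}{u}\qquad
\frac{\sign(u,v)}{u}.
\]
The last rule may be included or omitted. The first premise of a
decomposition is its \emph{main} premise. We let $\Ded(T)$ be the closure
of $T$ under all rules and $\Comp(T)$ its closure under composition, and we
write $T\vdash u$ for $u\in\Ded(T)$. Deduction is monotone, transitive and
stable under substitution, and it creates neither variables nor names.

\section{Deducibility constraint systems and security properties}
\label{sec:systems}

\begin{definition}
A \emph{constraint} $T\Vdash u$ consists of a finite nonempty set of terms
$T$ and a term $u$. A \emph{constraint system} is a finite set $C$ of
constraints such that
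\begin{enumerate}
\item the left-hand sides form a chain for inclusion;
\item each $x\in\V(C)$ belongs to $\V(u)\setminus\V(T)$ for some
$(T\Vdash u)\in C$.
\end{enumerate}
It is \emph{solved} if all its right-hand sides are variables. A
\emph{solution} is a ground substitution $\theta$, defined at least on
$\V(C)$, with $T\theta\vdash u\theta$ for all $(T\Vdash u)\in C$. The
symbol $\bot$ stands for a system without solutions.
\end{definition}

An \emph{extension} of $C$ is a finite set of terms $T$ that includes every
left-hand side of $C$ and satisfies $\V(T)\subseteq\V(C)$. Let $C_{<T}$
consist of the constraints of $C$ whose left-hand side is strictly included
in $T$. By (1) and (2), each variable of a left-hand side $T$ occurs in a
right-hand side of $C_{<T}$. This has two consequences.
\begin{itemize}
\item For each left-hand side $T$, the set $C_{<T}$ is a constraint system
and $T$ is an extension of it.
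\item Every instance $C\sigma$ is a constraint system. Indeed, given
$x\in\V(C\sigma)$, choose $(T\Vdash u)\in C$ with
$x\in\V(T\sigma)\cup\V(u\sigma)$ and $T$ minimal. Then
$x\notin\V(T\sigma)$.
\end{itemize}

\begin{definition}
A \emph{property} is a first-order formula $\phi$ whose predicates are
interpreted on ground terms. An \emph{attack} for $C$ and $\phi$ is a
solution of $C$ that satisfies $\phi$.
\end{definition}

\section{Simplifying deducibility constraint systems}\label{sec:simplify}

\subsection{Simplification rules}

The rules of \citet{CCZ} select a constraint $T\Vdash u$ of $C$ and act as
follows.
\begin{itemize}
\item[$R_1$] Delete it, if $T\cup\{x\mid (T'\Vdash x)\in C_{<T}\}\vdash u$,
where $x$ ranges over variables.
\item[$R_2$] Apply $\mgu(t,u)$ to $C$, where $t\in\St(T)$, $t\neq u$, and
neither $t$ nor $u$ is a variable.
\item[$R_3$] Apply $\mgu(t_1,t_2)$ to $C$, where $t_1\neq t_2$ are
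non-variable members of $\St(T)$.
\item[$R_3'$] Apply $\mgu(t_2,t_3)$ to $C$, where
$\enca(t_1,t_2),\priv(t_3)\in\St(T)$, $t_2\neq t_3$, and at least one of
$t_2,t_3$ is a variable.
\item[$R_4$] Stop with $\bot$, if $T$ and $u$ are ground and
$T\not\vdash u$.
\item[$R_f$] Replace it by $T\Vdash u_1$ and $T\Vdash u_2$, if
$u=f(u_1,u_2)$.
\end{itemize}
We write $C\step_\sigma C'$ for one step. Here $\sigma$ is the unifier in
the \emph{unification rules} $R_2,R_3,R_3'$, and the identity otherwise.

A derivation \emph{with memory} also carries a set $D$ of constraints,
initially empty. If $C\step_\sigma C'$, it passes from $C;D$ to
\[ C'\setminus D\;;\; D\cup(C\setminus C'). \]
The current system and the memory are therefore always disjoint. For both
kinds of derivation, $C\step^*_\sigma C'$ means that $C'$ is reached from
$C$ and that $\sigma$ is the product of the substitutions used.

\begin{theorem}\label{th:rules}
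Let $C$ be a constraint system with $N$ distinct subterms, and let $\phi$
be a property. The following hold for derivations with memory and for
derivations without it.
\begin{enumerate}
\item (Correctness) If $C\step^*_\sigma C'$ and $\theta$ is an attack for
$C'$ and $\phi\sigma$, then $\sigma\theta$ is an attack for $C$ and $\phi$.
\item (Completeness) For every attack $\theta$ for $C$ and $\phi$, there is
a derivation $C\step^*_\sigma C'$ to a solved constraint system such that
$\theta=\sigma\theta$ and $\theta$ is an attack for $C'$ and $\phi\sigma$.
\item (Termination) Every derivation is finite. A derivation with memory
has at most $(N+1)(N^2+1)$ steps.
\end{enumerate}
\end{theorem}

The next three subsections prove one lemma for each item, together with
Lemma~\ref{lem:know}.

\subsection{Correctness}

\begin{lemma}\label{lem:correct}
Let $C$ be a constraint system and let $C\step^*_\sigma C'\neq\bot$, with
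or without memory. Then $C'$ is a constraint system, $\V(C')=\V(C\sigma)$,
and $\sigma\theta$ is a solution of $C$ whenever $\theta$ is a solution of
$C'$.
\end{lemma}

\begin{proof}
Let $C=C_0,\dots,C_r=C'$ be the successive sets of constraints, let
$\sigma=\sigma_1\cdots\sigma_r$, and put $E=C_0\cup\dots\cup C_r$. A
constraint produced by a rule belongs to $E$ even if the memory suppresses
it, since in that case it has occurred before. We claim that every
$(T\Vdash u)\in E$ satisfies
\begin{equation}\label{eq:cover}
T\sigma\cup\{v\mid (T'\Vdash v)\in C',\ T'\subseteq T\sigma\}
\ \vdash\ u\sigma. \tag{$*$}
\end{equation}
Let $j(c)$ be the first $i$ such that $\sigma_i$ moves a variable of $c$,
or $r+1$ if there is none. Choose a counterexample $c=(T\Vdash u)$ with
$\sharp T$ minimal, then $|u\sigma|$ minimal, then $j(c)$ maximal. Since
$\sigma$ fixes the constraints of $C'$, we have $c\notin C'$. So the rule
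applied at some step $i$ removes $c$.
\begin{itemize}
\item If the rule is $R_1$, the constraints $T'\Vdash x$ in its side
condition satisfy \eqref{eq:cover}, because $\sharp T'<\sharp T$. Applying
$\sigma$ to the side condition gives \eqref{eq:cover} for $c$.
\item If it is $R_f$, the two new constraints satisfy \eqref{eq:cover},
because $|u_1\sigma|,|u_2\sigma|<|u\sigma|$. One composition gives
\eqref{eq:cover} for $c$.
\item If it is a unification rule, then $j(c)=i<j(c\sigma_i)$ and
$c\sigma_i\sigma=c\sigma$, because eliminated variables never return. Also
$\sharp(T\sigma_i)\le\sharp T$. So \eqref{eq:cover} holds for $c\sigma_i$,
and this is the same statement as \eqref{eq:cover} for $c$.
\end{itemize}
The claim follows. If $\theta$ is a solution of $C'$, then
$T\sigma\theta\vdash v\theta$ for each $v$ in \eqref{eq:cover}, hence
$T\sigma\theta\vdash u\sigma\theta$. So $\sigma\theta$ is a solution of
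$C$.

The left-hand sides and the variables of $C'$ are among those of the
constraint system $C\sigma$. Given $x\in\V(C\sigma)$, take
$(T\Vdash u)\in C$ with $x\in\V(u\sigma)\setminus\V(T\sigma)$. By
\eqref{eq:cover}, $x$ occurs in some $v$ with $(T'\Vdash v)\in C'$ and
$T'\subseteq T\sigma$. Thus $x\in\V(v)\setminus\V(T')$, which proves the
first two assertions.
\end{proof}

\subsection{Completeness}

For a finite set of terms $T$, let $\Loc(T)$ be obtained from $T\cup\V(T)$
by applying deduction rules as long as possible, keeping only conclusions
that belong to $\St(T)$. Put
\[ A(T)=\Loc(T)\setminus\V(T). \]
The set $A(T)$ grows with $T$ and is computable in polynomial time. Its
members are deducible from $T\cup\V(T)$.

\begin{definition}
A ground substitution $\theta$ is \emph{generic} for $T$ if
\begin{itemize}
\item[(G1)] $s\theta=t\theta$ implies $s=t$, for all non-variable
$s,t\in\St(T)$;
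\item[(G2)] $t_2\theta=t_3\theta$ implies $t_2=t_3$, whenever
$\enca(t_1,t_2),\priv(t_3)\in\St(T)$.
\end{itemize}
\end{definition}

Both conditions pass to subsets of $T$, and both hold if $\theta$ is
injective on $\St(T)$.

\begin{lemma}\label{lem:know}
Let $T$ be an extension of a solved constraint system $C$, and let $\theta$
be a solution of $C$ that is generic for $T$. Then
\[ \Ded(T\theta)=\Comp(A(T)\theta). \]
\end{lemma}

\begin{proof}
We use induction on $\sharp T$. Put $G=\Comp(A(T)\theta)$. Since $C$ is
solved, $T\theta\vdash x\theta$ for all $x\in\V(T)$, so
$G\subseteq\Ded(T\theta)$. The other inclusion follows from (a) and (c)
below, as $T\subseteq\Loc(T)$.

(a) \emph{If $t\in\Loc(T)$, then $t\theta\in G$.} This is clear unless $t$
is a variable $x$. Take $(T'\Vdash x)\in C$ with $x\notin\V(T')$. Then
$T'\subsetneq T$, and the induction hypothesis for $T'$ and $C_{<T'}$ gives
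$x\theta\in\Comp(A(T')\theta)\subseteq G$.

(b) \emph{If $t\in\St(T)$ and $t\theta\in G$, then $t\in\Loc(T)$.} We argue
by induction on $t$, the case of a variable being trivial. If
$t\theta\in A(T)\theta$, then $t\in A(T)$ by (G1). Otherwise $t=f(t_1,t_2)$
with $t_1\theta,t_2\theta\in G$. Then $t_1$ and $t_2$ are in $\Loc(T)$, and
so is $t$.

(c) \emph{$G$ is closed under decomposition.} Consider a decomposition with
premises in $G$. If its main premise is composed from two members of $G$,
the conclusion is one of them. Otherwise the main premise is $t\theta$ for
some $t=f(t_1,t_2)\in A(T)$, and the conclusion is some $t_i\theta$. If
$f=\enc$, then $t_2\theta\in G$, so $t_2\in\Loc(T)$ by (b). If $f=\enca$,
then $\priv(t_2\theta)\in G$. No composition produces this term, so it
equals $\priv(t_3)\theta$ for some $\priv(t_3)\in A(T)$, and $t_3=t_2$ by
(G2). In all cases the same rule applies to $t$ with premises in $\Loc(T)$.
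Hence $t_i\in\Loc(T)$, and $t_i\theta\in G$ by (a).
\end{proof}

Taking $C$ empty gives $\Ded(T)=\Comp(A(T))$ for ground $T$. So $T\vdash u$
is decidable in polynomial time, by marking the subterms of $u$ from the
leaves upwards. The same holds for terms with variables, which can be
treated as names.

\begin{example}\label{ex:generic}
Let $C=\{\{a,b\}\Vdash x\}$ and $T=\{a,b,\priv(a),\enca(k,x)\}$, so that
$A(T)=T$. The solution $x\mapsto b$ is generic and keeps $k$ secret. The
solution $x\mapsto a$ violates (G2) and reveals $k$.
\end{example}

\begin{lemma}\label{lem:progress}
If $\theta$ is a solution of an unsolved constraint system $C$, there is a
step $C\step_\sigma C'$ such that $\theta=\sigma\theta$ and $\theta$ is a
solution of $C'$.
\end{lemma}

\begin{proof}
By (U), any unification step on two terms with the same image under
$\theta$ is suitable. Choose $(T\Vdash u)\in C$ with $u$ not a variable and
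$T$ minimal. Then $T$ is an extension of the solved system $C_{<T}$. If
$\theta$ is not generic for $T$, use $R_3$ or $R_3'$. Otherwise
$u\theta\in\Comp(A(T)\theta)$ by Lemma~\ref{lem:know}. If $u\theta$ is
composed from two members of this set, use $R_f$. If not, then
$u\theta=t\theta$ for some $t\in A(T)$. When $t\neq u$, use $R_2$. When
$t=u$, we have $T\cup\V(T)\vdash u$, and each variable of $T$ is a
right-hand side of $C_{<T}$, so $R_1$ applies.
\end{proof}

\subsection{Termination}

\begin{lemma}\label{lem:term}
Item (3) of Theorem~\ref{th:rules} holds.
\end{lemma}

\begin{proof}
A unification step eliminates a variable, so there are at most $N$ such
steps. They cut the derivation into at most $N+1$ blocks of $R_1$ and $R_f$
steps, possibly followed by one $R_4$ step. Each block is finite, because
its steps decrease the total size of the right-hand sides.

Let $\rho$ be the product of the unifiers that precede a block. By (U),
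every constraint in the block has the form $T\rho\Vdash t\rho$, where
$t\in\St(C)$ and $T$ is one of the at most $N$ left-hand sides of $C$. With
memory, each step of the block removes one of these constraints for good.
So the block has at most $N^2$ steps.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rules}}

A substitution $\theta$ satisfies $\phi\sigma$ exactly when $\sigma\theta$
satisfies $\phi$. So (1) follows from Lemma~\ref{lem:correct}. For (2),
apply Lemma~\ref{lem:progress} repeatedly. Suppressing memorized
constraints keeps $\theta$ a solution, and each set reached is a constraint
system by Lemma~\ref{lem:correct}. By Lemma~\ref{lem:term} the process
stops, and it can only stop at a solved system. \qed

\begin{corollary}
Consider a class of properties closed under substitution, with terms given
as DAGs. If the existence of an attack is decidable in polynomial time on
solved systems, then it is in NP on arbitrary constraint systems.
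\end{corollary}

\begin{proof}
Guess a derivation with memory. By (U) its systems have at most $N$
subterms, so each step can be checked in polynomial time.
\end{proof}

\section{Decidability of encryption cycles}\label{sec:cycles}

As in \citet[Section~5]{CCZ}, the sorts are now $\Msg$ and $\Key$. The
second argument of $\enc$ has sort $\Key$, and all other arguments and all
results have sort $\Msg$. Terms of sort $\Key$ are thus atomic. A
\emph{key} is a name of this sort. Asymmetric encryption and signatures
remain available.

\subsection{Key cycles and key orderings}

We express the definitions by means of words. The \emph{path} of an
occurrence in a ground term records the steps from the root down to it:
\begin{itemize}
\item a step into a component of a pair contributes nothing;
\item a step into the first argument of $\enc(m,k)$ contributes the letter
$k$;
\item any other step, into argument $i$ of a symbol $f$, contributes the
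letter $(f,i)$.
\end{itemize}
An occurrence is \emph{protected} by the keys on its path. It is
\emph{plain-text} if its path does not contain $(\enc,2)$; other readings
of this notion are covered in Remark~\ref{rem:plain}.

Let $M$ be a set of ground terms. A key $k$ \emph{encrypts} a key $k'$ in
$M$ if some occurrence of $k'$ in a member of $M$ has a path $w\,k\,w'$,
where $w$ consists of keys only. In a second variant, $w'$ must also
consist of keys only. These are the two variants of
\citet[Definition~5.1]{CCZ}, and either may be used.

\begin{definition}\label{def:faulty}
Let $K$ be a set of keys.
\begin{enumerate}
\item $M$ has a \emph{strict key cycle} on $K$ if the relation
``encrypts'' has a cycle within $K$.
\item $M$ has a \emph{key cycle} on $K$ unless there is a strict partial
order $<$ on $K$ such that every plain-text occurrence in $M$ of a key
$k\in K$ is protected by some $k'\in K$ with $k'<k$.
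\item $M$ \emph{violates} a given strict partial order $\prec$ on $K$ if
$k$ encrypts $k'$ for some $k,k'\in K$ with $k'\prec k$ or $k'=k$.
\end{enumerate}
\end{definition}

Fix one of the three conditions, and call $M$ \emph{faulty on $K$} when it
holds. For a finite ground set $M$, let $\hidden(M)$ be the set of keys
that occur in $M$ and are not deducible from it. Let $P(M)$ state that
$\Ded(M)$ is faulty on $\hidden(M)$.

\begin{theorem}\label{th:cycles}
For each condition of Definition~\ref{def:faulty}, the following problem is
NP-complete. Given a constraint system $C$ and an extension $L$ of $C$ over
the sorts of this section (and the order $\prec$ in case (3)), decide
whether $P(L\theta)$ holds for some solution $\theta$ of $C$.
\end{theorem}

In the rest of this section, an \emph{attack} is such a solution. For a
protocol with a bounded number of sessions, one guesses an interleaving,
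which determines $C$, and takes for $L$ the initial knowledge together with
the messages sent.

\subsection{Properties shared by the three notions}

Write $M\le_K M'$ if, for each occurrence in $M$ of a key $k\in K$, we can
erase from its path some letters not in $K$ and obtain the path of an
occurrence of $k$ in $M'$. This relation is transitive, and it holds when
$M\subseteq M'$.

\begin{lemma}\label{lem:mono}
\begin{enumerate}
\item If $M\le_K M'$ and $M$ is faulty on $K$, then so is $M'$.
\item If $M\cap K=\emptyset$, then $\Comp(M)\le_K M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $k\in K$, erasure preserves the form $w\,k\,w'$ in either variant.
So the relation ``encrypts'' on $K$ can only grow from $M$ to $M'$, which
settles strict cycles and orderings. Erasure also keeps a plain-text path
plain-text and adds no protecting key. So an order showing that $M'$ has no
key cycle shows the same for $M$.

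(2) An occurrence of a key in a term composed from $M$ lies inside one of
the members of $M$ used. Erase the letters contributed by the compositions
above that member. A key among these letters belongs to $\Comp(M)$, hence
to $M$, so it is not in $K$.
\end{proof}

\begin{lemma}\label{lem:ground}
For finite ground $M$, the property $P(M)$ is decidable in polynomial time.
\end{lemma}

\begin{proof}
Compute $K=\hidden(M)$. We have
$A(M)\subseteq\Ded(M)=\Comp(A(M))\le_K A(M)$. So $P(M)$ holds exactly when
the finite set $A(M)$ is faulty on $K$. Whether $k$ encrypts $k'$ in $A(M)$
is a reachability question in its DAG, which settles strict cycles and
orderings.

For key cycles, repeatedly mark a new key of $K$ whose plain-text
occurrences are all protected by keys already marked. This is again a
reachability test. If all of $K$ gets marked, the order of marking is as
required in Definition~\ref{def:faulty}(2). Conversely, if such an order
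exists, a minimal unmarked key can always be marked.
\end{proof}

\subsection{Small attacks}

\begin{proposition}\label{prop:small}
Let $L$ be an extension of $C$, let $S=\St(C)\cup\St(L)$, and let
$N\ge\sharp S$. If there is an attack, then there is an attack $\tau$ with
$\sharp\St(S\tau)\le N+N^3$.
\end{proposition}

\begin{proof}
Let $\theta$ be an attack.

\emph{Step 1: we may assume that $\theta$ is injective on $S$ and $C$ is
solved.} Suppose that $\theta$ identifies two distinct members of $S$, and
let $\sigma$ be their mgu. By (U), $\theta$ is an attack for $C\sigma$ and
$L\sigma$, which have fewer variables and no more subterms. A small attack
$\tau$ for them gives the small attack $\sigma\tau$ for $C$ and $L$. So we
may assume that $\theta$ is injective on $S$. The derivation provided by
Theorem~\ref{th:rules}(2) then has no unification step, since $\theta$
would identify the two terms unified in the first one. By
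Lemma~\ref{lem:correct}, it ends in a solved system with the same
variables, all of whose solutions solve $C$. We replace $C$ by this system
and keep $S$ and $L$.

Let $x_1,\dots,x_n$ be the variables; if there are none, we are done. Let
$T_i$ be the least set with $(T_i\Vdash x_i)\in C$. Number the variables so
that $T_1\subseteq\dots\subseteq T_n$, and put $T_{n+1}=L$. Then
$\V(T_i)\subseteq\{x_1,\dots,x_{i-1}\}$.

\emph{Step 2: all solutions $\eta$ that are injective on $S$ have the same
hidden keys.} Deduction creates no names, so by induction on $i$ every name
in $x_i\eta$ occurs in $L$. By Lemma~\ref{lem:know}, the names deducible
from $L\eta$ are those belonging to $A(L)$. Hence $\hidden(L\eta)$ is the
set $K$ of keys in $\St(L)\setminus A(L)$. Moreover, no $x_i$ has sort
$\Key$. Otherwise $x_i\theta$ would be a deducible name, hence a member of
$S$, contrary to the injectivity of $\theta$.

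\emph{Step 3: a small injective solution.} Fix $g\in T_1$, which is ground
and belongs to every $A(T_i)$. For $i=1,\dots,n$ in turn, list all members
of $A(T_i)$, with repetitions, as $s_1,\dots,s_{iN}$, and set
\[
x_i\tau=\langle s_1\tau,\langle s_2\tau,\dots
\pair{s_{iN}\tau}{g}\dots\rangle\rangle .
\]
We have $T_i\cup\V(T_i)\vdash s_j$ for every $j$. So
$T_i\tau\vdash x_i\tau$ by induction on $i$, and $\tau$ is a solution. A
subterm of $S\tau$ is either in $S\tau$ or one of the at most $N^3$
displayed pairs, which gives the size bound.

Suppose that $\tau$ identifies two distinct members of $S$. Descending to a
position where they disagree, we find $x_i\tau=t\tau$ with $t\in S$ and
$t\neq x_i$. Let $\ell(\cdot)$ be the number of edges on the rightmost
branch of a term. Then $\ell(t)<N$ and $\ell(x_i\tau)=iN+\ell(g)$. So the
rightmost leaf of $t$ must be a variable $x_j$, and $\ell(t)+jN=iN$. This
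forces $\ell(t)=0$ and $j=i$, a contradiction. Thus $\tau$ is injective on
$S$, and $\hidden(L\tau)=K=\hidden(L\theta)$.

\emph{Step 4: $\tau$ is an attack.} We prove by induction on $i\le n+1$
that
\[
\Ded(T_i\theta)=\Comp(A(T_i)\theta)\ \le_K\ A(T_i)\theta\ \le_K\
A(T_i)\tau .
\]
The equality is Lemma~\ref{lem:know}, and the first inequality is
Lemma~\ref{lem:mono}(2). For $j<i$ we have
\[
\{x_j\theta\}\subseteq\Ded(T_j\theta)\le_K A(T_j)\tau\le_K\{x_j\tau\},
\]
by the induction hypothesis and because pairs contribute no letter. Now let
$t\in A(T_i)$. An occurrence of a key in $t\theta$ lies either in $t$
itself or in a copy of some $x_j\theta$ with $j<i$. The part of its path
inside $t$ does not depend on the substitution, since no variable has sort
$\Key$. Hence $\{t\theta\}\le_K\{t\tau\}$, which gives the second
inequality.

For $i=n+1$ we obtain $\Ded(L\theta)\le_K A(L)\tau\subseteq\Ded(L\tau)$. By
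Lemma~\ref{lem:mono}(1), $P(L\tau)$ holds.
\end{proof}

The repetitions in Step 3 serve only to make $\tau$ injective.
Example~\ref{ex:generic} explains the precaution. With asymmetric
encryption, two solutions of a solved system can hide different keys, so
Corollary~5.9 of \citet{CCZ} does not hold in the presence of $\enca$.

\subsection{NP-completeness}

\begin{proof}[Proof of Theorem~\ref{th:cycles}]
Guess the DAG of a substitution $\tau$ within the bound of
Proposition~\ref{prop:small}. Check the ground constraints of $C\tau$, and
check $P(L\tau)$ by Lemma~\ref{lem:ground}. This takes polynomial time, so
the problem is in NP.

For hardness, take a 3SAT formula whose clause $j$ has the variables
$y_{j1},y_{j2},y_{j3}$. View these as variables of sort $\Msg$, let $0$ and
$1$ be names of sort $\Msg$, and take distinct keys $k,k_1,k_2,\dots$ Let
$T$ consist of the terms $\enc(\pair{b_1}{\pair{b_2}{b_3}},k_j)$ such that
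$(b_1,b_2,b_3)\in\{0,1\}^3$ satisfies clause $j$. Put
\[
C=\{\,T\Vdash\enc(\pair{y_{j1}}{\pair{y_{j2}}{y_{j3}}},k_j)
\mid j\text{ a clause}\,\},\qquad L=T\cup\{\enc(k,k)\}.
\]
Here $A(T)=T$ and $A(L)=L$. So no key is deducible, and a symmetric
ciphertext deducible from $T$ belongs to $T$. The solutions of $C$ are
therefore the satisfying assignments. The set $L$ is ground, and
$\enc(k,k)$ makes $P(L)$ true for each of the three conditions. So an
attack exists exactly when the formula is satisfiable.
\end{proof}

\begin{remark}\label{rem:plain}
Our notion of plain-text occurrence agrees with Example~5.4 of
\citet{CCZ}. The wording of their definition asks instead that the
occurrence lie below the first argument of an encryption.
Theorem~\ref{th:cycles} holds under either reading, and under their
conjunction. First, the proofs are unchanged if the forbidden letter
$(\enc,2)$ is replaced by any set of letters $(f,i)$, possibly empty.
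Second, suppose that the path must also enter the first argument of an
encryption. If the intruder can encrypt, because some key is deducible or
because $\enca$ counts as an encryption, this requirement has no effect on
$P$: she can wrap any message without adding a letter of $K$. Otherwise
every key present is in $K$, so no key is erased from a path, and the
requirement is preserved. Which case applies depends only on the deducible
keys, and these are the same for $\theta$ and $\tau$.
\end{remark}

\section{Conclusions}\label{sec:concl}

The identity $\Ded(T\theta)=\Comp(A(T)\theta)$ has been used three times:
to decide ground deduction, to find an applicable simplification rule, and
to compare an arbitrary attack with a small one. We have not revisited the
applications to authentication and timestamps in \citet{CCZ}. Nor do we
claim their quadratic bound for key cycles on solved systems, an
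intermediate step that our proof bypasses.

Proposition~\ref{prop:small} uses nothing about key cycles except
Lemma~\ref{lem:mono}(1). It therefore provides small attacks for every
condition on the hidden keys that is monotone for $\le_K$.

\end{document}
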